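# What Asynchronous Sharpness-Aware Minimization Minimizes

Claude

*Autonomous unpublished manuscript*

## Abstract

`AsyncSAM` hides the extra cost of Sharpness-Aware Minimization (SAM) by perturbing the model with a gradient that is $\tau$ steps old. The claim that this preserves SAM's preference for flat minima has rested on experiments. We determine the implicit bias of the full-batch algorithm near a manifold of minimizers, in the limit of small step size, radius and gradient noise.

SAM descends the top Hessian eigenvalue $\lambda_1$. For $\tau=1$, the value used in practice, `AsyncSAM` descends a different, explicit convex function $S$ of the top two eigenvalues. It equals $\lambda_1$ exactly when $\lambda_2\le\lambda_1/\sqrt2$, and it never exceeds $1.12\lambda_1$. This holds from every starting point in the basin of the manifold, with no eigengap assumption. For every $\tau$, the perturbation becomes periodic with period $4\tau+2$ and concentrates on the top $\tau+1$ eigenvectors. Finally, when the noise-free algorithm is started from SAM's own cycle, it reproduces SAM's flow as long as $\lambda_1^2/\lambda_2^2$ exceeds a sharp stability threshold equal to $\ln\tau+O(1)$.

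**Keywords:** Sharpness-Aware Minimization, Stale Perturbation, Implicit Bias

## 1 Introduction

SAM [2] computes two gradients in sequence, one to perturb the model and one to update it. Jo, Lim, Yun and Lee [1] compute them concurrently by taking the perturbation from an earlier iterate. Their method, `AsyncSAM`, matches SAM's accuracy at nearly the running time of SGD.

Their theory bounds the average squared gradient norm. Such a bound does not say which minimizer is selected, and that selection is the reason to use SAM. Their argument for it is that consecutive gradients point in similar directions, so a stale perturbation should act like a fresh one.

This argument does not apply near the minimizers. There, full-batch SAM reverses its gradient at every step, and this oscillation is what reduces sharpness [3, 4]. A delay of one step changes the oscillation at leading order, however small the step size is. The delayed algorithm therefore cannot be analyzed as a small perturbation of SAM.

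We show that the delayed dynamics has a monotone energy for every delay and every Hessian. We use it to find the oscillation that `AsyncSAM` settles into and the drift that this oscillation produces. Two conclusions follow.

First, staleness changes the regularizer. For $\tau=1$ and $\lambda_2>\lambda_1/\sqrt2$, the iterates circle the manifold on a hexagon, and they can drift in the direction opposite to SAM.

Second, the change is limited. The new regularizer is within 12% of SAM's. After a warm start, a spectral gap preserves SAM's flow up to a staleness exponential in $\lambda_1^2/\lambda_2^2$. Table 1 summarizes the results.

**Table 1.** Full-batch behavior near a manifold of minimizers.

| Staleness | Condition | Period | Quantity descended | Result |
|---|---|---|---|---|
| $0$ | $\lambda_1>\lambda_2$ | $2$ | $\lambda_1$ | [3, 4] |
| $1$ | any spectrum | $6$ | $S(\lambda_1,\lambda_2)$ | Theorem 3 |
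| $\tau$ | $\lambda_1^2>5(2\tau+1)\lambda_2^2$ | $4\tau+2$ | $\lambda_1$ | Theorem 4 |
| $\tau$, warm start | $\lambda_1^2>(\ln\tau+\frac73)\lambda_2^2$ | $4\tau+2$ | $\lambda_1$ | Theorem 5 |

## 2 Related Work

**Problem Statement** – For a loss $L:\mathbb R^d\to\mathbb R$ and a fixed staleness $\tau\ge1$, we study

$$
w_{t+1}=w_t-\eta\big[\nabla L(w_t+r\,u_{t-\tau})-r\sigma\xi_t\big],\qquad u_t=\frac{\nabla L(w_t)}{|\nabla L(w_t)|}. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm, and $u_t$ is a fixed unit vector if the gradient vanishes. With $\sigma=0$, this is the full-batch update of [1]. Near the minimizers the descent gradient has size of order $r$, so $\sigma$ is a relative noise level.

**Implicit Bias of SAM** – Bartlett, Long and Bousquet [3] proved that SAM on a quadratic converges to the two-cycle $\pm\eta r\lambda_1e_1/(2-\eta\lambda_1)$, where $e_1$ is the top eigenvector. Wen, Ma and Li [4] proved that SAM tracks the gradient flow of $\lambda_1$ on a manifold of minimizers, assuming that this eigenvalue is simple. These are the closest earlier results. We use their setting, which builds on [5, 6]. Later studies of stationarity floors [7, 8] and linear stability [9] also concern fresh perturbations.

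**System-Efficient Variants of SAM** – LookSAM [10] reuses gradient information, and SAMPa [11] obtains parallelism from an auxiliary sequence. The guarantees in [1, 11] concern convergence. We know of no earlier characterization of the implicit bias of (1) for $\tau\ge1$.

**Delayed Feedback** – Kaplan and Yorke [12] constructed antiperiodic solutions of scalar delay equations. Herz [13] proved convergence to such orbits for odd sigmoid feedback. Energies that force periodicity are also known for automata with memory [14] and for delayed neural networks [15]. Lemma 1 is an identity of this kind, and its $\tau=0$ case corresponds to the small-step limit of the potential in [3].

We also borrow the positivity of the second exterior power for negative delayed feedback [17] and Kingman's convexity argument [18]. That noise avoids unstable equilibria is classical [16]. We prove the version needed here from the energy.

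## 3 Method

We first describe the fast oscillation, then define the new sharpness measure, and finally state the results. All proofs are in the Appendix.

### 3.1 An Energy for Stale Perturbation

Put $N=2\tau+1$. Near a minimizer with Hessian $H$, the scaled gradient $y_t=\nabla L(w_t)/(\eta r)$ obeys, to leading order,

$$
y_{t+1}=y_t-Au_{t-\tau},\qquad A=H^2. \tag{2}
$$

**Lemma 1.** *Let $A$ be symmetric positive definite, and let $(y_t)$ and $(u_t)$ be any sequences satisfying (2). Define*

$$
E_t=\sum_{i=0}^{\tau}\langle u_{t+i},y_{t+i}\rangle-\langle y_t,A^{-1}y_{t+\tau}\rangle,\qquad D_t=\langle y_{t+\tau+1},\,u_{t+\tau+1}+u_{t-\tau}\rangle .
$$

*Then $E_{t+1}-E_t=D_t$. If $|u_t|=1$ and $y_t=|y_t|u_t$ for all $t$, then*

$$
D_t=\tfrac12|y_{t+\tau+1}|\,|u_{t+\tau+1}+u_{t-\tau}|^2\ge0 .
$$

Thus, away from zero gradients, the energy increases unless the perturbation reverses every $N$ steps.

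### 3.2 The Sharpness Measure

**Assumption 1.** (Manifold of minimizers): $L$ is smooth, and $\Gamma$ is a smooth embedded submanifold consisting of local minimizers. For $\theta\in\Gamma$, the Hessian $H(\theta)=\nabla^2L(\theta)$ has rank equal to the codimension of $\Gamma$, which is at least two.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with $\lambda_j=0$ for $j>d$. Let $P(\theta)$ be the orthogonal projection onto the tangent space, and let $\nabla_\Gamma$ be the gradient along $\Gamma$. For a fixed symmetric matrix $M$, put

$$
g_M(\theta)=\nabla_\Gamma\langle M,H(\cdot)\rangle(\theta).
$$

With $h=\eta r^2$ units of time per step, SAM's flow [4] is

$$
\dot\gamma=-\tfrac12\nabla_\Gamma\lambda_1(\gamma). \tag{3}
$$

For $\rho=\lambda_2/\lambda_1$, define

$$
m(\rho)=\frac23\Big(1-\frac1{4\rho^4}\Big)_+,\qquad
\varphi(\rho)=\exp\int_0^\rho\frac{m(x)\,dx}{1-m(x)+x\,m(x)},\qquad
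S=\lambda_1\varphi(\rho),
$$

and put $\beta=\varphi/(1-m+\rho m)>0$. The weight $m$ vanishes for $\rho\le1/\sqrt2$ and rises to $1/2$ at $\rho=1$.

Let $\mathcal M(\theta)$ be the convex hull of the matrices

$$
(1-m)\,e_1e_1^\top+m\,e_2e_2^\top,
$$

where $(e_1,e_2)$ ranges over orthonormal eigenvectors for $(\lambda_1,\lambda_2)$.

### 3.3 Convergence Analysis

**Assumption 2.** (Initialization): The gradient flow of $L$ from $w_0$ converges to a point $\gamma_0\in\Gamma$. The unit vectors $u_{-\tau},\dots,u_{-1}$ are arbitrary.

**Assumption 3.** (Vanishing noise): Let $\mathcal F_t$ be the history up to $w_t$. Then $|\xi_t|\le1$, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]\succeq c_0I$ for a fixed $c_0>0$. Limits are taken as $\sigma\to0$ with $\eta,r>0$ and $\eta+r\le\sigma^2$.

Let $\theta_t$ be the point of $\Gamma$ nearest to $w_t$. We allow a burn-in of $t_1=\lceil\eta^{-1}r^{-1/2}\rceil$ steps, which satisfies $ht_1\to0$. We say that the iterates *follow* a path $\gamma$ on $[0,T]$ if

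$$
\max_{t_1\le t\le T/h}|w_t-\gamma(ht)|\to0\quad\text{in probability}.
$$

**Theorem 2 (Any staleness).** *Under Assumptions 1–3, fix $T>0$ and a compact neighborhood $K$ of $\gamma_0$ in $\Gamma$. Let $t_2$ be the first $t\ge t_1$ with $\theta_t\notin K$ or $t\ge T/h$. Then*

$$
h\,\mathbb E\sum_{t_1\le t<t_2}\Big(|u_{t+N}+u_t|+\big\langle u_t,(\lambda_{\tau+1}I-H)_+u_t\big\rangle\Big)\to0 .
$$

*Here $H$ and $\lambda_{\tau+1}$ are evaluated at $\theta_t$, and $(\cdot)_+$ is the positive part of a symmetric matrix.*

The next theorem is our main result.

**Theorem 3 (Staleness one).** *Let $\tau=1$ and let Assumptions 1–3 hold. The inclusion*

$$
\dot\gamma\in\big\{-\tfrac12g_M(\gamma):M\in\mathcal M(\gamma)\big\},\qquad\gamma(0)=\gamma_0, \tag{4}
$$

*has a unique maximal solution. The iterates follow it on every interval $[0,T]$ on which it exists. Where $\lambda_1>\lambda_2>\lambda_3$, it reads*

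$$
\dot\gamma=-\tfrac12\big[(1-m)\nabla_\Gamma\lambda_1+m\nabla_\Gamma\lambda_2\big]=-\frac{\nabla_\Gamma S}{2\beta}.
$$

*Along the whole solution, $\frac{d}{ds}S(\gamma(s))=-2\beta|\dot\gamma(s)|^2$ for almost every $s$. The measure $S$ is a convex function of $H$, and $\lambda_1\le S\le1.12\,\lambda_1$.*

**Theorem 4 (Large gap).** *Under Assumptions 1–3, let $\gamma$ solve SAM's flow (3) on $[0,T]$ with $\gamma(0)=\gamma_0$. If $\lambda_1^2>5(2\tau+1)\lambda_2^2$ along $\gamma$, then the iterates follow $\gamma$.*

Our last theorem removes the noise. Let $\epsilon_{st}=1$ if $|s-t|\le\tau$ and $\epsilon_{st}=-1$ otherwise, and define

$$
\Lambda_\tau=\max_{x\ne0}\ \frac{\frac12\sum_{s,t=-\tau}^{\tau}\epsilon_{st}x_sx_t}{\sum_{t=-\tau}^{\tau}(\tau+\frac12-|t|)\,x_t^2}.
$$

When $\lambda_2>\lambda_1/\sqrt2$, recurrence (2) with $\tau=1$ has the *hexagon* solution

$$
u_t=(-1)^tp_{t\bmod3},\qquad p_0=-e_1,\qquad p_{1,2}=c\,e_1\pm\sqrt{1-c^2}\,e_2,\qquad c=\frac{\lambda_1^2}{2\lambda_2^2},
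$$

with $y_t=\frac12A(u_{t-1}+u_t+u_{t+1})$.

**Theorem 5 (No noise).** *We have $\Lambda_1=2$ and $\ln(\tau+1)\le\Lambda_\tau\le\ln\tau+\frac73$. Let Assumption 1 hold, let $\sigma=0$, and let $\eta\to0$ with $r/\eta\to0$.*

*(a) Let $\gamma$ solve (3) on $[0,T]$, with $\lambda_1^2>\Lambda_\tau\lambda_2^2$ throughout. Start from SAM's two-cycle:*

$$
w_{-\tau}=\dots=w_0=\gamma(0)+\tfrac12\eta r\lambda_1e_1+o(\eta r).
$$

*Then the iterates follow $\gamma$.*

*(b) Let $L$ be quadratic with $\lambda_1^2<\Lambda_\tau\lambda_2^2$. For small $\eta$, the periodic orbit on which $u_t$ alternates between $N$ copies of $e_1$ and $N$ copies of $-e_1$ is linearly unstable. This is the oscillation tracked in (a).*

*(c) Let $\tau=1$, and let $\gamma$ solve (4) on $[0,T]$ with $\lambda_1>\lambda_2>\max(\lambda_3,\lambda_1/\sqrt2)$ throughout. There is $\varepsilon_0>0$ such that the iterates follow $\gamma$ whenever $w_0=\gamma(0)+O(\eta r)$ and $(y_0,u_{-1})$ is within $\varepsilon_0$ of its value on the hexagon.*

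**Remark 1 (Cost of one stale step).** Along (4), $\lambda_1$ never exceeds $1.12$ times any of its earlier values. At a global minimizer of $S$ on $\Gamma$, the value of $\lambda_1$ is within a factor $1.12$ of its infimum.

**Remark 2 (Role of the noise).** The limit does not depend on the distribution of the noise. Noise serves to exclude unstable and singular oscillations. Theorem 5(c) shows that the new regularizer also appears without it.

## 4 Performance Evaluation

This section evaluates the formulas above. It contains no experiments.

**Gradient Similarity** – For $\tau=1$, the mean cosine between consecutive gradients on the limiting cycle is $(1+2c-2c^2)/3$, where $c=\min(1,\lambda_1^2/(2\lambda_2^2))$. It is at most $1/2$, well below the values above $0.8$ measured along SGD in [1]. As Table 2 shows, it is smallest precisely where `AsyncSAM` reproduces SAM's flow. Gradient similarity therefore does not explain the agreement in this regime.

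**Table 2.** The limiting cycle for $\tau=1$.

| $\lambda_2/\lambda_1$ | $\le1/\sqrt2$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|---|
| Weight $m$ on $\lambda_2$ | $0$ | $0.26$ | $0.41$ | $0.50$ |
| Mean cosine | $0.33$ | $0.45$ | $0.49$ | $0.50$ |

**Different Selected Minima** – Take

$$
L(\theta,x_1,x_2)=\tfrac12(1-\theta)x_1^2+\tfrac12(1+2\theta)x_2^2,\qquad \Gamma=\{x_1=x_2=0,\ -\tfrac12<\theta<1\}.
$$

SAM's flow moves toward the flattest point, $\theta=0$. Flow (4) is $\dot\theta=\frac12(1-3m)$ for $\theta\le0$ and $\dot\theta=-\frac12(2-3m)$ for $\theta\ge0$. It converges to the point where $m=1/3$, namely

$$
\theta^*=-\frac{1-2^{-1/4}}{2+2^{-1/4}}\approx-0.056 .
$$

On $(\theta^*,0)$, the two algorithms move in opposite directions.

**Impact of Staleness** – By Theorem 5(a), a ratio $\lambda_1/\lambda_2$ of $1.42$ suffices for $\tau=1$. A ratio of $2.16$ suffices for $\tau=10$, and $3.05$ suffices for $\tau=1000$.

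## 5 Conclusion

A stale perturbation replaces SAM's two-cycle by a longer cycle, which can occupy more than one eigendirection. For the staleness used in `AsyncSAM`, the resulting implicit bias is an explicit convex function of the top two Hessian eigenvalues. It is always close to SAM's, and the two agree under a gap of $\sqrt2$.

**Limitations and Future Work** – The results are asymptotic, with $\tau$ fixed, and they use an exact ascent gradient. They do not cover momentum or the small independent ascent batches of [1], which can have effects of their own [20]. For $\tau\ge2$ and a small gap, we identify the period and the subspace but not the flow. We also do not know whether a logarithmic gap suffices without a warm start.

## A Appendix

The proofs are organized as follows.

- Sections A.1 and A.2 derive the recurrence and the energy identities.
- Section A.3 shows that the iterates spend almost all their time near stable cycles.
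- Section A.4 proves Theorems 2 and 4.
- Sections A.5 and A.6 prove Theorems 3 and 5.

Constants may depend on $L,K,T,\tau,w_0,c_0$, but not on $\eta,r,\sigma$. The range of $H(\theta)$ is the normal space of $\Gamma$, and inverses of $H$ and $A$ are pseudoinverses.

### A.1 Reduction to the Delay Recurrence

Near a compact part of $\Gamma$, the nearest-point projection $\pi$ is smooth, and its derivative on $\Gamma$ is $P$. Write $x_t=w_t-\theta_t$.

**Lemma 6.** *Whenever $|x_t|=O(\eta r)$, we have, with $H,A,P$ evaluated at $\theta_t$,*

$$
y_{t+1}=y_t-Au_{t-\tau}-\eta Hy_t+\sigma H\xi_t+O(r),\qquad Py_t=O(\eta r), \tag{5}
$$

$$
\theta_{t+1}=\theta_t-\tfrac h2\,g_{u_{t-\tau}u_{t-\tau}^\top}(\theta_t)+\eta r\sigma P\xi_t+O(h(\eta+r)). \tag{6}
$$

*Under Assumptions 1–3, $\theta_{t_1}\to\gamma_0$. Moreover, $|x_t|\le C\eta r$ on $[t_1,t_2]$ and for any fixed number of steps on either side.*

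*Proof.* Let $\delta_t=w_{t+1}-w_t$. Taylor expansion gives

$$
\delta_t=\eta r\big(-\eta y_t-Hu_{t-\tau}+\sigma\xi_t+O(r)\big),\qquad
y_{t+1}-y_t=\frac{H\delta_t}{\eta r}+O(\eta r).
$$

Together with $\nabla L(w_t)=Hx_t+O(|x_t|^2)$, this proves (5). Since $PH=0$, for a unit vector $u$ we have

$$
P\nabla L(w_t+ru)=\tfrac12r^2g_{uu^\top}(\theta_t)+O(\eta r^2+r^3).
$$

Also $\pi(w_t+\delta_t)-\pi(w_t)=P\delta_t+O(\eta^2r^2)$. These two expansions give (6).

For the remaining claims, suppose that $w_{t-\tau},\dots,w_t$ lie in a thin tube around a compact neighborhood of $K$. Each step $s$ in the tube has length $O(\eta(|x_s|+r))$, so $|w_t-w_{t-\tau}|\le C\eta(|x_t|+r)$. Hence

$$
\langle Hx_t,u_{t-\tau}\rangle\ge|\nabla L(w_t)|-2|\nabla L(w_t)-\nabla L(w_{t-\tau})|-C|x_t|^2\ge c_1|x_t|-C\eta r .
$$

We also have

$$
|x_{t+1}|\le|x_t+\delta_t|,\qquad
\delta_t=-\eta H(x_t+ru_{t-\tau})+O\big(\eta(|x_t|+r)^2+\eta r\sigma\big).
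$$

Squaring and absorbing the small terms gives

$$
|x_{t+1}|^2\le|x_t|^2-c_2\eta|x_t|(|x_t|+r)+C\eta^2r^2 .
$$

While $|x_t|$ exceeds a large multiple of $\eta r$, the quantity $|x_t|+r$ therefore contracts by a factor $1-c_3\eta$. So $|x_t|$ reaches $O(\eta r)$ within $O(\eta^{-1}\ln(1/r))$ steps and stays there.

Fix a small $\varepsilon>0$. Iteration (1) is Euler's scheme for gradient flow with an extra error $O(\eta r)$ per step. Within $O_\varepsilon(1/\eta)$ steps, $\tau+1$ consecutive iterates thus lie within $\varepsilon$ of $\gamma_0$. The contraction phase then moves the iterate by $O(\varepsilon+r)$, by a geometric sum. The remaining steps before $t_1$ move it by $O(\sqrt r)$. Since $\varepsilon$ is arbitrary, $\theta_{t_1}\to\gamma_0$. ∎

Since $\theta_t$ moves by $O(\eta r)$ per step, we may freeze $H$ in (5) over any fixed number of steps.

### A.2 Energy and Cycles

*Proof of Lemma 1.* Take $t=0$. The last term of $E$ changes by

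$$
\langle y_0,A^{-1}(y_\tau-y_{\tau+1})\rangle+\langle A^{-1}(y_0-y_1),y_{\tau+1}\rangle=\langle y_0,u_0\rangle+\langle u_{-\tau},y_{\tau+1}\rangle .
$$

The sum changes by $\langle u_{\tau+1},y_{\tau+1}\rangle-\langle u_0,y_0\rangle$. Adding the two gives $D_0$. Finally, $1+\langle u,u'\rangle=\frac12|u+u'|^2$ for unit vectors. ∎

For the actual iterates, define $E_t$ using $A(\theta_t)$. The same calculation with (5) gives

$$
E_{t+1}-E_t=D_t+\eta W_t-\sigma\langle y_t,H^{-1}\xi_{t+\tau}\rangle-\sigma\langle H^{-1}\xi_t,y_{t+\tau+1}\rangle+O(r), \tag{7}
$$

where $W_t=\langle y_t,H^{-1}(y_{t+\tau}+y_{t+\tau+1})\rangle$.

Call a sequence *antiperiodic* if $u_{t+N}=-u_t$. Inner products of such sequences are sums over $N$ consecutive times. Define

$$
(Gu)_t=\tfrac12\sum_{|k|\le\tau}u_{t+k},\qquad Q(u)=\tfrac12\langle u,AGu\rangle .
$$

The operator $G$ is symmetric, and $\|G\|\le N/2$. Its eigenvalues on the scalar modes $e^{i(2j+1)\pi t/N}$ are

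$$
\frac{(-1)^j}{2\sin\frac{(2j+1)\pi}{2N}},\qquad j=0,\dots,2\tau .
$$

Exactly $\tau+1$ of them are positive.

For any sequences satisfying (2), extend $u_{-\tau},\dots,u_\tau$ antiperiodically. Then

$$
E_0=Q(u)-\langle b,A^{-1}b\rangle,\qquad b=y_0-A(Gu)_0 . \tag{8}
$$

To see this, substitute $y_i=y_0-A\sum_{j=-\tau}^{i-\tau-1}u_j$ for $0\le i\le\tau$. With $i,j\in[-\tau,\tau]$, this gives

$$
E_0=2\langle y_0,(Gu)_0\rangle-\langle y_0,A^{-1}y_0\rangle-\sum_{i-j>\tau}\langle u_i,Au_j\rangle .
$$

Completing the square in $y_0$ gives (8).

A *cycle* at $\theta$ is a solution of (2) in the normal space such that $\mu_t=|y_t|>0$ and $u_t=y_t/\mu_t$ is antiperiodic. For a cycle, (2) shows that $b=\frac12(y_t+y_{t+N})$ is constant and that $y_t=b+A(Gu)_t$.

This vector $b$ is parallel to every $u_t$. Hence every cycle is *centered* ($b=0$) or *collinear* (contained in a line through the origin), or both. A centered cycle satisfies $A(Gu)_t=\mu_tu_t$. It is therefore a critical point of $Q$ on a product of unit spheres.

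The linearization of (2) along a cycle is

$$
z_{t+1}=z_t-Av_{t-\tau},\qquad v_t=(I-u_tu_t^\top)z_t/\mu_t . \tag{9}
$$

Its *multipliers* are the eigenvalues of its $2N$-step map. We call the cycle *stable* if no multiplier has modulus greater than one. Its *moment* is $N^{-1}\sum_{t=0}^{N-1}u_tu_t^\top$.

### A.3 Selection of Stable Cycles

Let $X_t=(\theta_t,(y_{t+k})_{k\in\mathbb Z})$, replacing $y_s$ by zero for $s\notin[t_1,t_2]$. By Lemma 6, $X_t$ lies in a fixed compact product space. The measures

$$
\nu_h=h\,\mathbb E\sum_{t_1\le t<t_2}\delta_{X_t}
$$

have bounded mass, so they have weak limit points.

**Lemma 7.** *Under Assumptions 1–3, every weak limit $\nu$ is carried by stable cycles.*

*Proof.* We first bound the average of $D_t$ by $C\sigma^2$. We then show that zero gradients and unstable cycles would amplify the noise enough to violate this bound.

*Step 1: the average of $D_t$.* By (5),

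$$
y_{t+\tau+1}=y_t-A(u_{t-\tau}+\dots+u_t)+O(\sigma),
$$

and the main term is $\mathcal F_t$-measurable. So the noise terms in (7) have conditional mean $O(\sigma^2)$ given $\mathcal F_t$. The event $\{t<t_2\}$ belongs to $\mathcal F_t$, and $E_t$ is bounded. Summing (7) and using $\eta+r\le\sigma^2$ gives

$$
h\,\mathbb E\sum_{t_1\le t<t_2}D_t\le C\sigma^2. \tag{10}
$$

Shifting the index of $D_t$ by a fixed amount changes the left side by $O(h)=o(\sigma^2)$.

*Step 2: gradients do not vanish.* Write $Y=y_{t+1}$ and $u=u_{t-2\tau}$. By (5), $Y=\bar Y+\sigma H\xi_t+O(\sigma^2)$, where $\bar Y$ is $\mathcal F_t$-measurable. We have

$$
D_{t-\tau}=|Y|+\langle Y,u\rangle\ge\frac{|(I-uu^\top)Y|^2}{2(|\bar Y|+C\sigma)} .
$$

Since $\|(I-uu^\top)H\|_F\ge\lambda_2>0$, the numerator has conditional mean at least $c_1\sigma^2$. Together with (10), this gives

$$
h\,\mathbb E\sum_{t_1\le t<t_2}\frac1{|y_{t+1}|+\sigma}\le C .
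$$

Hence $\nu(|y_k|<\varepsilon)\le C\varepsilon$ for every $k$ and $\varepsilon$. So $\nu$-almost every sequence has no zero term.

At such sequences, $D_k$ and the residual of (2) are continuous functions of $X$. By (10) and (5), both vanish $\nu$-almost everywhere. Thus $\nu$ is carried by cycles.

*Step 3: stability.* Given $X$, let $(\bar y,\bar u)$ solve (2) from the data $(y_{-\tau},\dots,y_0)$, with $\bar u=\bar y/|\bar y|$. For $n>N$, let $O_n$ be the open set on which $\bar y_{-\tau},\dots,\bar y_n$ are all nonzero.

On $O_n$, let $B_{n,j}$ be the derivative of $\bar u_n+\bar u_{n-N}$ with respect to $\xi$ when $H\xi$ is added in step $j$. Put

$$
f_n=\tfrac12|\bar y_n|\sum_{j=0}^{n-1}\|B_{n,j}\|_F^2\quad\text{on }O_n,
$$

and $f_n=0$ elsewhere. Uniformly for $X_t$ in a compact subset of $O_n$, (5) gives

$$
u_{t+n}+u_{t+n-N}=\bar u_n+\bar u_{n-N}+\sigma\sum_jB_{n,j}\xi_{t+j}+O(\sigma^2).
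$$

The barred terms and the $B_{n,j}$ are $\mathcal F_t$-measurable. Orthogonality of martingale differences yields

$$
\mathbb E[D_{t+n-\tau-1}\mid\mathcal F_t]\ge\sigma^2\big(c_0f_n(X_t)-o(1)\big).
$$

Multiply by a continuous cutoff that depends only on $(\theta,y_{-\tau},\dots,y_0)$ and is supported in $O_n$. Use (10), pass to the limit, and let the cutoff increase to one. We obtain $\int f_n\,d\nu\le C/c_0$, with $C$ independent of $n$.

An unstable cycle has a nonzero complex solution of (9) with $z_{k+2N}=\zeta z_k$ and $|\zeta|>1$. Some $v_k+v_{k-N}$ is nonzero, since otherwise (9) would make $z$ periodic with period $2N$. So $|v_n+v_{n-N}|\to\infty$ along one residue class modulo $2N$.

Inputs in steps $0,\dots,\tau$ can produce any normal data $(z_1,\dots,z_{\tau+1})$. Hence $f_n\to\infty$ along that class. Fatou's lemma, applied to each of the $2N$ classes, shows that the unstable cycles have $\nu$-measure zero. ∎

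**Lemma 8.** *Let Assumptions 1–3 hold. Suppose that $\mathcal C(\theta)$, for $\theta\in K$, are nonempty convex sets with compact graph, and that $\mathcal C(\theta)$ contains the moment of every stable cycle at $\theta$. Suppose that solutions of*

$$
\dot\gamma\in\{-\tfrac12g_M(\gamma):M\in\mathcal C(\gamma)\},\qquad\gamma(0)=\gamma_0,
$$

*are unique, and that one stays in the interior of $K$ on $[0,T]$. Then the iterates follow it.*

*Proof.* Let $M_t=N^{-1}\sum_{k=0}^{N-1}u_{t+k}u_{t+k}^\top$. By Lemma 7,

$$
h\sum_{t_1\le t<t_2}\operatorname{dist}\big((\theta_t,M_t),\operatorname{graph}\mathcal C\big)\to0
$$

in probability. The martingale in (6) has variance $O(\eta\sigma^2)$, so its maximum also tends to zero in probability. It suffices to treat a sequence of sample paths on which both errors tend to zero.

Replacing $u_{t-\tau}u_{t-\tau}^\top$ by $M_t$ changes the partial sums of (6) by $o(1)$, because $\theta_t$ moves by $o(1)$ per step. The rescaled paths, stopped at $t_2$, are uniformly Lipschitz up to $o(1)$. So a subsequence converges uniformly.

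By upper semicontinuity and convexity, the difference quotients of the limit over shrinking intervals approach the right side of the inclusion. The limit therefore solves the inclusion up to the limiting stopping time, and by uniqueness it equals $\gamma$ there. Since $\gamma$ stays in the interior of $K$, the paths eventually do not exit $K$ before time $T$. ∎

### A.4 Stable Cycles for Any Staleness

For a centered cycle, the second variation of $Q$ is

$$
\mathcal B(v)=\langle v,AGv\rangle-\sum_{t=-\tau}^{\tau}\mu_t|v_t|^2 ,
$$

defined on antiperiodic sequences of normal vectors with $v_t\perp u_t$.

**Lemma 9.** *Consider a centered cycle. If it is not collinear, let $V$ be the normal space. If it is collinear, let $V$ be an eigenline of $A$ in the normal space that is orthogonal to the cycle. Suppose that $\mathcal B$ is positive definite on a $k$-dimensional space of $V$-valued sequences. Then (9), restricted to $V$, has at least $k$ multipliers of modulus greater than one, counted with multiplicity.*

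*Proof.* Apply Lemma 1 to a solution $(z,v)$ of (9), and put

$$
q_t=E_t(z,v)-\tfrac12\sum_{|i|\le\tau}\mu_{t+i}|v_{t+i}|^2 .
$$

Since $\mu$ has period $N$ and $v_{t-\tau}\perp u_{t+\tau+1}$,

$$
q_{t+1}-q_t=\tfrac12\mu_{t+\tau+1}|v_{t+\tau+1}+v_{t-\tau}|^2 .
$$

Thus $q_0$ and $R=q_{2N}-q_0\ge0$ are quadratic forms in the initial data.

Suppose that $R=0$. Then $v$ is antiperiodic on the times involved, and $z_t+z_{t+N}$ is constant for $0\le t<N$. Its component orthogonal to $u_t$ is $\mu_t(v_t+v_{t+N})=0$. By the choice of $V$, this constant is zero. Hence $z_t=A(Gv)_t$, which puts $v$ in the kernel of $\mathcal B$.

By (8), every solution satisfies

$$
q_0=\tfrac12\mathcal B(v)-\langle b,A^{-1}b\rangle,\qquad b=z_0-A(Gv)_0 .
$$

So the kernel of $R$ lies in the kernel of the bilinear form of $q_0$, and therefore $|q_0|\le CR$. If $q_0>0$, then $q_{2N}\ge(1+1/C)q_0$. By periodicity, the solution then grows exponentially.

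Given a test sequence $v^\circ$, choose $z_i=\mu_iv^\circ_i$ for $-\tau\le i<0$ and $z_0=A(Gv^\circ)_0$. These data determine $z_0,\dots,z_\tau$. For $0\le i\le\tau$, the resulting $v_i$ maximizes $\langle v,z_i\rangle-\frac12\mu_i|v|^2$ over $v\perp u_i$. Comparing it with $v_i^\circ$ and using (8) gives $q_0\ge\frac12\mathcal B(v^\circ)$.

We obtain a $k$-dimensional space of initial data whose nonzero members all grow exponentially. This space has trivial intersection with the sum of the generalized eigenspaces for multipliers of modulus at most one. ∎

**Lemma 10.** *The span of a stable cycle has an orthonormal basis of eigenvectors for $\lambda_1,\dots,\lambda_k$, where $k\le\tau+1$.*

*Proof.* The span is invariant under $A$, since $Au_{t-\tau}=y_t-y_{t+1}$. We write $\mu$ also for multiplication by $\mu_t$.

*Non-collinear cycles.* Choose an orthonormal eigenbasis $f_1,\dots,f_k$ of the span, with $Af_j=a_jf_j$. The sequences $x^j_t=\langle f_j,u_t\rangle$ are linearly independent and satisfy $a_jGx^j=\mu x^j$. By Sylvester's law of inertia, $\mu^{-1}G$ has $\tau+1$ positive eigenvalues. So $k\le\tau+1$.

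Suppose that a unit eigenvector $f$ orthogonal to the span has eigenvalue $\alpha>a_j$. Then

$$
\mathcal B(x^jf)=(\alpha/a_j-1)\langle x^j,\mu x^j\rangle>0,
$$

which contradicts stability by Lemma 9.

*Collinear cycles.* Let the line have eigenvalue $a$, and suppose that $A$ has an eigenvalue $\alpha>a$. In that direction, (9) becomes

$$
z_{t+1}=z_t-k_{t-\tau}z_{t-\tau},\qquad k_t=\alpha/\mu_t .
$$

For positive gains $k$ of period $2N$, let $\varrho(k)$ be the product of the two largest moduli of the multipliers. It suffices to show that $\varrho(\alpha/\mu)>1$.

The sequence $y_t-b$ is a centered cycle with norms $\mu_t^\circ=\frac12(\mu_t+\mu_{t+N})$. Its sign sequence is an eigenvector of $a(\mu^\circ)^{-1}G$ with eigenvalue $1$. At a sign change, $\mu^\circ_t+\mu^\circ_{t+1}=a$. The indicator of these two times has Rayleigh quotient $2$, so there is another eigenvalue that is at least $2$. Hence $\alpha G-\mu^\circ$ has two positive directions, and Lemma 9 gives $\varrho(\alpha/\mu^\circ)>1$.

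For two solutions $z,z'$, the minors $\omega_{s,t}=z_sz'_t-z'_sz_t$ satisfy

$$
\omega_{s,t+1}=\omega_{s,t}+k_{t-\tau}\,\omega_{t-\tau,s}\qquad(t-\tau<s\le t).
$$

So the second exterior power of the period map has entries that are polynomials in $k$ with nonnegative coefficients. Its spectral radius is $\varrho(k)$, which is therefore nondecreasing in $k$. Cauchy–Schwarz, applied to the entries of its powers, gives $\varrho(\sqrt{kk'})^2\le\varrho(k)\varrho(k')$.

Take $k=\alpha/\mu$ and $k'_t=k_{t+N}$. Then $\varrho(k')=\varrho(k)$ and $\sqrt{k_tk'_t}\ge\alpha/\mu_t^\circ$. It follows that $\varrho(\alpha/\mu)\ge\varrho(\alpha/\mu^\circ)>1$. ∎

*Proof of Theorem 2.* The summand is bounded. As a function of $X_t$, it is continuous at every cycle, and by Lemma 10 it vanishes at every stable cycle. Apply Lemma 7. ∎

*Proof of Theorem 4.* Choose a compact neighborhood $K$ of the path on which $\kappa=\lambda_2^2/\lambda_1^2<1/(5N)$. Suppose that a stable cycle over $K$ is not collinear. It is then centered, and $\mathcal B\le0$ by Lemma 9.

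Write $u_t=c_te_1+u_t^\perp$, and put $s_t=|u_t^\perp|^2$ and $B=\sum_{t=-\tau}^\tau s_t>0$. Projecting $\mu u=AGu$ away from $e_1$ gives

$$
\sum_t\mu_ts_t=\langle u^\perp,AGu^\perp\rangle\le\tfrac12N\lambda_2^2B . \tag{11}
$$

A sum of $N$ signs has modulus at least one because $N$ is odd. Also $1-|c_t|\le s_t$. Therefore

$$
\mu_t\ge\lambda_1^2|(Gc)_t|\ge\tfrac12\lambda_1^2(1-B),
$$

and (11) gives $1-B\le N\kappa$.

Some block $J$ of $\tau+1$ consecutive times has $\sum_Js_t\ge B/2$. Let $v_t=e_1-c_tu_t$ on $J$, and $v_t=0$ on the rest of a period. On $J$ we have $|v_t|^2=\langle v_t,e_1\rangle=s_t$, so

$$
\langle v,AGv\rangle=\tfrac12\Big\langle\sum_Jv_t,A\sum_Jv_t\Big\rangle\ge\tfrac18\lambda_1^2B^2 .
$$

Now $\mathcal B(v)\le0$ and (11) give $B\le4N\kappa$. Adding the two bounds gives $1\le5N\kappa$, a contradiction.

So every stable cycle is collinear, and by Lemma 10 its moment is $e_1e_1^\top$. Since $g_{e_1e_1^\top}=\nabla_\Gamma\lambda_1$ is smooth on $K$, Lemma 8 applies. ∎

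### A.5 Staleness One

**Lemma 11.** *For $\tau=1$, the moment of every stable cycle at $\theta$ belongs to $\mathcal M(\theta)$.*

*Proof.* *Non-collinear cycles.* These are centered, so $\mu_t$ and $p_t=(-1)^tu_t$ have period three. Recurrence (2) becomes

$$
Ap_0=-\mu_1p_1-\mu_2p_2 \tag{12}
$$

and its cyclic shifts. The identity $\langle p_1,Ap_0\rangle=\langle p_0,Ap_1\rangle$ gives

$$
\frac{\mu_1-\mu_0}{\mu_2}=\langle p_2,p_0\rangle-\langle p_1,p_2\rangle .
$$

Summing the three cyclic versions yields $(\mu_0-\mu_1)(\mu_1-\mu_2)(\mu_2-\mu_0)=0$. After a time shift, $\mu_1=\mu_2=a'$. Then (12) gives

$$
A(p_1-p_2)=a'(p_1-p_2),\qquad(A^2+a'A)p_0=2a'\mu_0p_0 .
$$

The function $x^2+a'x$ is injective for $x>0$, so $p_0$ is an eigenvector of $A$. Call its eigenvalue $a$. By (12), $p_1+p_2=-(a/a')p_0$. Thus there are orthonormal eigenvectors $e,e'$ for $a,a'$ such that

$$
p_0=-e,\qquad p_{1,2}=ce\pm se',\qquad c=\frac a{2a'},\qquad s=\sqrt{1-c^2}>0,\qquad\mu_0=a'c(2c+1).
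$$

Vary $p_t$ by $\phi_tn_t$, where $n_0=e'$ and $n_{1,2}=\mp se+ce'$. In the variables $p_t$, the operator $G$ is $I-\frac12\mathbf 1\mathbf 1^\top$. With $\phi_\pm=\phi_1\pm\phi_2$, substitution gives

$$
-\frac{2\mathcal B}{a'}=(4c^2+2c-1)\phi_0^2+2c\,\phi_0\phi_++(1-2c+2c^3)\phi_+^2+s^2\phi_-^2 . \tag{13}
$$

The determinant of the $(\phi_0,\phi_+)$ block is

$$
(4c^2+2c-1)(1-2c+2c^3)-c^2=(2c-1)^3(c+1)^2 . \tag{14}
$$

By Lemma 9, stability forces $c\ge\frac12$, that is, $a\ge a'$. Lemma 10 then gives $(a,a')=(\lambda_1^2,\lambda_2^2)$, so the cycle is the hexagon. Its moment is

$$
\tfrac13(1+2c^2)\,ee^\top+\tfrac23(1-c^2)\,e'e'^\top ,
$$

and $\frac23(1-c^2)=m(\rho)$.

*Collinear cycles.* By Lemma 10, the line is a top eigenline. It remains to show that $\kappa=\lambda_2^2/\lambda_1^2\le\frac12$, so that $m=0$.

The signs cannot alternate at every step, since (2) would then give $y_{t+1}$ the sign of $y_t$. Up to a shift, they are therefore $(+,+,+,-,-,-)$. For some $x\in(0,1)$,

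$$
(\mu_0,\dots,\mu_5)=\lambda_1^2\,(x,\ 1+x,\ x,\ 1-x,\ 2-x,\ 1-x).
$$

In direction $e_2$, the period map $\Phi$ is a product of six matrices $\begin{pmatrix}1&-k_t\\1&0\end{pmatrix}$, with $k_t=\lambda_2^2/\mu_t$. Its determinant is $\prod_tk_t$. Its trace is $\sum_J\prod_{t\in J}(-k_t)$, where $J$ ranges over the subsets of $\mathbb Z_6$ with no two adjacent elements. With $p=x(1-x)\le\frac14$, these evaluate to

$$
\det\Phi=\frac{\kappa^6}{p^2(2+p)},\qquad\det(I-\Phi)=\frac{\kappa F(\kappa)}{p^2(2+p)},
$$

where

$$
F(\kappa)=p(4+5p)-(2+3p+5p^2)\kappa+(1-p)\kappa^2+\kappa^5 .
$$

The function $F$ is strictly convex for $\kappa>0$. Moreover,

$$
F(1)=0,\qquad F(\tfrac12)=\tfrac52p^2+\tfrac94p-\tfrac{23}{32}\le0 .
$$

So $F<0$ on $(\frac12,1)$, and for such $\kappa$ the matrix $\Phi$ has a real eigenvalue above one. For $\kappa=1$, we have $\det\Phi\ge64/9>1$. Stability therefore requires $\kappa\le\frac12$. ∎

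*Proof of Theorem 3.* From the definitions,

$$
\varphi'=\beta m,\qquad\varphi-\rho\varphi'=\beta(1-m),\qquad(\ln\beta)'=\frac{m'(1-\rho)}{1-m+\rho m}\ge0\quad\text{a.e.}
$$

The first two identities give the stated formula for $\nabla_\Gamma S$. Since $\beta$ and $m$ are nondecreasing, $\varphi$ is convex.

Fix $\theta$ and $M\in\mathcal M(\theta)$, and evaluate $\beta,m$ at $\theta$. Let $\tilde H$ be positive semidefinite, with eigenvalues $\tilde\lambda_j$. The tangent-line inequality for $\varphi$, followed by Ky Fan's maximum principle with $1-m\ge m\ge0$, gives

$$
S(\tilde H)\ge\beta\big[(1-m)\tilde\lambda_1+m\tilde\lambda_2\big]\ge\beta\langle M,\tilde H\rangle .
$$

Equality holds at $\tilde H=H(\theta)$. The same argument applies at any nonzero positive semidefinite base matrix. So $S$ is a maximum of linear functions of $H$, and it is convex.

Now take $\tilde H=H(\theta')$ and expand. The normal part of $\theta'-\theta$ is $O(|\theta'-\theta|^2)$. On compact subsets of $\Gamma$ we thus obtain

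$$
S(\theta')\ge S(\theta)+\langle\beta g_M(\theta),\theta'-\theta\rangle-C|\theta'-\theta|^2 . \tag{15}
$$

The sets $\mathcal M(\theta)$ are nonempty, convex and uniformly bounded, and their graph is closed. An upper semicontinuous inclusion with nonempty compact convex values has local solutions [19]. Applying this in a chart gives existence for (4).

For uniqueness, change time by $ds'=ds/(2\beta)$, so that $d\gamma/ds'=-\beta g_M$. For two solutions, adding (15) in both directions gives

$$
\frac d{ds'}|\gamma-\tilde\gamma|^2\le4C|\gamma-\tilde\gamma|^2 .
$$

By Gronwall's inequality the two paths agree. Their time changes agree too, since $s=\int2\beta\,ds'$. Lemmas 8 and 11 now show that the iterates follow $\gamma$.

The function $S\circ\gamma$ is locally Lipschitz. At a time $s$ where it and $\gamma$ are differentiable and (4) holds, apply (15) to $\theta'=\gamma(s\pm\varepsilon)$ and let $\varepsilon\to0$. This gives $\frac d{ds}S=\langle\beta g_M,\dot\gamma\rangle=-2\beta|\dot\gamma|^2$.

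Finally, $\int_0^1m<0.094$, and $1-m(x)+x\,m(x)>0.85$ on $[0,1]$. Hence $1\le\varphi\le e^{0.094/0.85}<1.12$. ∎

### A.6 The Noise-Free Algorithm

*Proof of Theorem 5.* *Bounds on $\Lambda_\tau$.* Put $\ell_t=\tau+\frac12-|t|$ for $|t|\le\tau$, extended with period $N$. Then $\Lambda_\tau$ is the top eigenvalue of $\ell^{-1}G$. For $\tau=1$, the eigenvalues are $2$, $1$ and $-\frac23$.

In general, $\langle x,Gx\rangle\le\frac12(\sum|x_t|)^2$. Cauchy–Schwarz then gives

$$
\Lambda_\tau\le\frac12\sum_t\frac1{\ell_t}=\sum_{i=0}^{\tau-1}\frac1{i+\frac12}+\frac1{2\tau+1}\le\ln\tau+\frac73 .
$$

For the lower bound, let $k=\lceil\tau/2\rceil$. Take $x_t=1/\ell_t$ for $\tau-k<t\le\tau+k$, and zero on the rest of a period. This block has length at most $\tau+1$, so the Rayleigh quotient equals

$$
\sum_{i=0}^{k-1}\frac1{i+\frac12}\ge\ln(2k+1)\ge\ln(\tau+1).
$$

*The reference cycles.* In case (a), take the centered cycle with $u_t=e_1$ for $|t|\le\tau$. Its norms are $\mu_t=\lambda_1^2\ell_t$. Splitting $v$ along eigenvectors shows that $\mathcal B$ is negative definite exactly when $\lambda_1^2>\Lambda_\tau\lambda_2^2$. The prescribed initial state $(y_0,u_{-1},\dots,u_{-\tau})$ is within $o(1)$ of this cycle's state at time $\tau$. We shift the cycle's time accordingly.

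In case (c), take the hexagon. Since $\frac12<c<1$, equations (13) and (14) show that $\mathcal B$ is negative definite in its plane. The two positive eigenvalues of $\mu^{-1}G$ are $\lambda_1^{-2}$ and $\lambda_2^{-2}$, as in the proof of Lemma 10. Since $\lambda_3<\lambda_2$, $\mathcal B$ is also negative definite in all other directions.

In both cases the cycle is a nondegenerate local maximum of $Q$, uniformly over a compact neighborhood $K$ of the path. It depends smoothly on $\theta$, up to the signs of the eigenvectors. Let $Q^*(\theta)$ be its value.

*Tracking.* At times $t$ divisible by $2N$, let $\Delta_t$ be the distance from $(y_t,u_{t-1},\dots,u_{t-\tau})$ to the nearest sign copy of the cycle's initial state at $\theta_t$. Put $U_t=Q^*(\theta_t)-E_t$.

Fix a small $\varepsilon_1>0$. While $\theta_t\in K$ and $\Delta_t\le\varepsilon_1$, we have $|x_t|=O(\eta r)$, and the next $3N$ scaled gradients are bounded away from zero. By (5), (8) and nondegeneracy,

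$$
\Delta_{t+2N}\le C\Delta_t+o(1),\qquad C^{-1}\Delta_t^2-o(1)\le U_t\le C\Delta_t^2+o(1). \tag{16}
$$

We claim that for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for small $\eta$ and $r/\eta$,

$$
U_{t+2N}\le U_t-c_\varepsilon\eta\qquad\text{whenever }\varepsilon\le\Delta_t\le\varepsilon_1 . \tag{17}
$$

Suppose not. By (7) and $r=o(\eta)$, there is a sequence of blocks of $2N$ steps with $\sum(D_s+\eta W_s)\le o(\eta)$. A subsequential limit solves (2), has $D_s=0$ throughout, and satisfies $\sum W_s\le0$. It is therefore part of a cycle $y_s=b+y^\circ_s$, with $y^\circ$ antiperiodic. Summing over $2N$ steps,

$$
\sum_s\langle y_s^\circ,H^{-1}y^\circ_{s+\tau+1}\rangle=-\sum_s\langle y^\circ_s,H^{-1}y^\circ_{s-\tau}\rangle=-\sum_s\langle y_s^\circ,H^{-1}y^\circ_{s+\tau}\rangle .
$$

Thus $\sum W_s=4N\langle b,H^{-1}b\rangle$, which forces $b=0$. The limit is then a critical point of $Q$ within $O(\varepsilon_1)$ of a nondegenerate one, so the two coincide. This contradicts $\Delta_t\ge\varepsilon$ and proves (17).

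Together, (16) and (17) give

$$
U_{t+2N}\le\max(U_t-c_\varepsilon\eta,\ C'\varepsilon^2).
$$

If $\Delta_0$ and $\varepsilon$ are sufficiently small relative to $\varepsilon_1$, induction using (16) keeps $\Delta_t\le\varepsilon_1$. After $O_\varepsilon(1/\eta)=o(t_1)$ steps, $\Delta_t=O(\varepsilon)$.

Since $\varepsilon$ is arbitrary, from time $t_1$ on the block averages of $u_tu_t^\top$ are within $o(1)$ of the cycle's moment. So (6) is Euler's scheme for the smooth equation (3) or (4), with error $o(h)$ per block. Gronwall's inequality proves (a) and (c), and it keeps $\theta_t$ in $K$.

*Sharpness.* For a quadratic loss, the exact recurrence is

$$
y_{t+1}=(I-\eta H)y_t-Au_{t-\tau}.
$$

Fix the sign pattern in (b). This linear equation has a unique antiperiodic solution, which depends continuously on $\eta$. At $\eta=0$ it is the reference cycle of (a). For small $\eta$, its signs are therefore consistent, and it is an orbit of (1).

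If $\lambda_1^2<\Lambda_\tau\lambda_2^2$, then $\mathcal B$ has a positive direction along $e_2$. Lemma 9 gives a multiplier of modulus greater than one at $\eta=0$. By continuity, such a multiplier persists for small $\eta$. ∎
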